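# Self-calibration in nonparametric regression with small measurement errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Correcting a nonparametric estimator for measurement error normally requires the error density, some of its moments, or additional data. We study regression on $d$ covariates when none of these is available. The measurement error is independent and centred, and has $\alpha$ moments and a size $\sigma\to0$. The design density is positive on the region of estimation, it and the regression function have smoothness $\alpha>2$, and the regression error is independent of the covariates and has enough moments.

Suppose one covariate is contaminated and $\sigma$ is at most a negative power of $n$. We prove that the local minimax rate takes only two values. It is $n^{-\alpha/(2\alpha+d)}+\sigma^\alpha$ if the slope in that covariate is not constant, and $n^{-\alpha/(2\alpha+d)}+\sigma^2$, the rate obtained by ignoring the error, if it is constant. In the first case the sample supplies all the error moments that a low-order correction needs, and an explicit estimator attains the error-free rate whenever $\sigma=O(n^{-1/(2\alpha+d)})$. The second case follows from an exact failure of identification that occurs for every design density. The first rate also holds for several contaminated covariates under a curvature condition, and for an open dense set of heteroscedastic location-scale models.

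*Key words and phrases:* cumulants, deconvolution, double asymptotics, errors in variables, identification, minimax rates.

## 1 Introduction

In the errors-in-variables regression problem we observe i.i.d. pairs $(W_i,Y_i)$, $1\le i\le n$, generated by

$$W_i=X_i+U_i,\qquad Y_i=g(X_i)+s(X_i)\eta_i, \tag{1.1}$$

where $X_i$, $U_i$ and $\eta_i$ are independent, $U_i$ and $\eta_i$ are centred, and $X_i$ has a density $f$ on $\mathbb R^d$. Only the first $r\le d$ covariates are contaminated, so the other coordinates of $U_i$ are zero. The goal is to estimate $g$, and possibly $f$.

When the density of $U$ is known, this can be done by kernel deconvolution, at rates which are logarithmic for normal errors (Fan and Truong, 1993). When it is unknown, it is usually estimated from replicates, as in Delaigle, Hall and Meister (2008). For density estimation, Delaigle (2008) proposed letting the size $\sigma$ of the error tend to zero as $n\to\infty$. She showed that the low-order approximation of Carroll and Hall (2004) then attains the error-free rate for a univariate density with $\alpha$ derivatives, provided that $\sigma=O(n^{-1/(2\alpha+1)})$. That approximation needs only the first few moments of $U$. But the moments must still come from somewhere, and in her data example two further measurements per patient were used to obtain the variance alone.

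We ask whether this last requirement can be removed in model (1.1). To see why it might, take $d=1$ and $s$ constant. For small errors,

$$\operatorname{Var}(Y\mid W=x)\approx \operatorname{Var}(s\eta)+\operatorname{Var}(U)\,g'(x)^2 .$$

The two variances can be separated if $g'$ is not constant. We show that higher conditional cumulants reveal the higher moments of $U$ in the same way, and do so accurately enough that estimating those moments does not slow the rate of convergence.

Several lines of earlier work are close to ours. Small-error expansions of this kind, and the distortions they reveal, were studied by Chesher (1991, 2017). The use of cumulants in linear errors-in-variables models goes back to Geary (1942). Evdokimov and Zeleneev (2023) treat the low-order moments of a small error as extra parameters in moment condition models with a finite-dimensional target, and we use the same idea. Their nonparametric results (Evdokimov and Zeleneev, 2024) rely on an instrument. The small-noise corrections of Liang (2025) require the noise level.

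For errors of fixed size, identification without side information was studied by Reiersøl (1950) for linear $g$, and by Schennach and Hu (2013) for nonlinear $g$. Delaigle and Hall (2016) deconvolve an unknown symmetric error under an asymmetry condition on $X$. Gassiat, Le Corff and Lehéricy (2022) identify light-tailed multivariate signals under unknown noise, and obtain logarithmic rates for their densities. To our knowledge, neither error-free rates in Delaigle's range of $\sigma$ nor the minimax rate in $(n,\sigma)$ have been obtained for nonparametric $g$ without side information.

In section 2 we construct a self-calibrated version of the low-order estimator. Under smoothness, moment and rank conditions, its rate is $n^{-\alpha/(2\alpha+d)}+\sigma^\alpha$. With undersmoothing, and $\sigma$ of smaller order than the bandwidth, it agrees to first order with the kernel estimator computed from the unobserved $X_i$. In section 3 we study when the rank condition holds and prove matching lower bounds, which for the term $\sigma^\alpha$ assume that $\sigma$ is polynomially small. For $r=1$ and $s$ constant this gives a complete dichotomy, Theorem 3.1. Section 4 concludes, and the proofs are in the appendix.

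## 2 Properties of the self-calibrated estimator

Throughout, $n\to\infty$ and $\sigma=\sigma_n\to0$. Fix $\alpha>2$ and let $m=\lceil\alpha\rceil-1$. Let $\mathcal C^\alpha$ be the space of functions on $\mathbb R^d$ whose derivatives up to order $m$ are bounded, those of order $m$ being Hölder continuous with exponent $\alpha-m$.

We estimate on $Q=[-1,1]^d$. We write $\|\cdot\|$ for the $L_2(Q)$ norm, and $\Pi$ for the operator that subtracts from a function its average over $Q$. Multi-indices $j$ and the gradient $\nabla$ refer to the first $r$ coordinates, and $\mathcal J=\{j:2\le|j|\le m\}$.

For an integer $M\ge2$, let

$$F=(F_0,\dots,F_M),\qquad F_k(x)=f(x)\,\mathrm E(Y^k\mid X=x),$$

so that $f=F_0$ and $g=F_1/F_0$. The $k$th cumulant of $Y$ given $X=x$ is $c_k\{F(x)\}$, where $c_k(z)$ is the $k$th derivative at $t=0$ of $\ln\sum_{l\le M}z_lt^l/l!$.

The only structure we use is that $\Psi\{F(x)\}$ does not depend on $x$, for a known smooth map $\Psi$ defined on an open subset of $\{z_0>0\}$. The constant value is unknown. There are two main examples.

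- **Homoscedastic model:** $M=m$ and $\Psi=(c_2,\dots,c_m)$. This covers (1.1) with $s$ constant.
- **Location-scale model:** $M=m+1$ and $\Psi=(c_k/c_2^{k/2})_{3\le k\le m+1}$. This covers (1.1) with $s>0$ unknown.

**The estimator.** Let $K$ be a smooth, compactly supported kernel which integrates to 1 and whose moments of orders $1,\dots,m$ vanish. Put $K_h=h^{-d}K(\cdot/h)$. For $\theta\in\mathbb R^{\mathcal J}$, write $D_\theta=\sum_{j\in\mathcal J}\theta_j\partial^j$ and define

$$\widehat H_k(x)=\frac1n\sum_{i=1}^nY_i^kK_h(x-W_i),\qquad \widehat F^\theta=\widehat H+D_\theta\widehat H, \tag{2.1}$$

where $\widehat H=(\widehat H_0,\dots,\widehat H_M)$. The choice $\theta=0$ ignores the error. The low-order estimator of Carroll and Hall (2004) corresponds to the value $\theta^*$ defined by

$$\Big(1+\sum_{j\in\mathcal J}\theta_j^*z^j\Big)\sum_{|j|\le m}\frac{\mathrm E(-U)^j}{j!}z^j=1+\text{terms of degree greater than }m. \tag{2.2}$$

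No linear terms are needed because $\mathrm EU=0$.

Since $\theta^*$ is unknown, we look for a value of $\theta$ that makes $\Psi(\widehat F^\theta)$ flat. Start from $\theta^{(0)}=0$ and set

$$\theta^{(i+1)}=\theta^{(i)}+\arg\min_{\xi}\Big\|\Pi\Big\{\Psi(\widehat F^{\theta^{(i)}})+\Psi'(\widehat F^{\theta^{(i)}})\,D_\xi\widehat H\Big\}\Big\|. \tag{2.3}$$

Each of these Gauss–Newton steps is a linear least squares fit. Stop after $I=\lceil\log_2(\alpha/2)\rceil$ steps, so that one step suffices when $\alpha\le4$. Put

$$\widehat\theta=\theta^{(I)},\qquad \widehat f=\widehat F_0^{\widehat\theta},\qquad \widehat g=\widehat F_1^{\widehat\theta}/\widehat F_0^{\widehat\theta}.$$

If any step is undefined, set the estimators to zero. The construction uses neither $\sigma$ nor the distributions of $U$ and $\eta$.

**The class of distributions.** Fix a reference function $F^\circ\in\mathcal C^\alpha$ which maps $Q$ into the domain of $\Psi$. Fix also $\rho,L>0$ and $q>M(2\alpha+d)/m$. Let $\mathcal P(\sigma)$ be the class of distributions of $(X,Y,U)$ satisfying the following.

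**Condition A**

(A1) $U$ is independent of $(X,Y)$, $\mathrm EU=0$ and $\mathrm E|U|^\alpha\le\sigma^\alpha$;

(A2) $F$ has $\mathcal C^\alpha$ norm at most $L$, and $F-F^\circ$ has $C^m(Q)$ norm at most $\rho$;

(A3) $\mathrm E|Y|^q\le L$ and $f(x)\,\mathrm E(1+|Y|^q\mid X=x)\le L$ for all $x$;

(A4) $\Psi(F)$ is constant on $Q$.

The error may be skewed or discrete, its coordinates may be dependent, and its characteristic function may vanish. All $O_P$ and $o_P$ statements are uniform over the class under consideration. We say that the *rank condition* holds if

$$\Psi'(F^\circ)\,D_\xi F^\circ\ \text{ is not constant on }Q,\quad\text{for every }\xi\in\mathbb R^{\mathcal J}\setminus\{0\}. \tag{2.4}$$

**Theorem 2.1.** *Suppose that (2.4) holds, $\rho$ is small enough and $h\asymp n^{-1/(2\alpha+d)}$. Then, over $\mathcal P(\sigma)$,*

$$\|\widehat g-g\|+\|\widehat f-f\|+|\widehat\theta-\theta^*|=O_P\big(n^{-\alpha/(2\alpha+d)}+\sigma^\alpha\big).$$

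The error-free rate is thus attained whenever $\sigma=O(n^{-1/(2\alpha+d)})$. For $d=1$, this is the range in which Delaigle (2008) obtains it with a known error density or known moments. The estimator that ignores the error has a bias of order $\sigma^2$, and in general needs $\sigma=O(n^{-\alpha/(4\alpha+2d)})$. For $d=1$ and $\alpha=6$, the two limits on $\sigma$ are $n^{-1/13}$ and $n^{-3/13}$.

The bandwidth has its error-free order whatever the value of $\sigma$. Also, the estimator does not depend on $F^\circ$, so the theorem extends to any finite union of such classes.

The next result shows that calibration need not affect even the limit distribution. Let $f^\dagger$ and $g^\dagger$ be the kernel density estimator and the Nadaraya–Watson estimator computed from the unobserved pairs $(X_i,Y_i)$, with the same $K$ and $h$.

**Theorem 2.2.** *Suppose that (2.4) holds, $\rho$ is small enough, $\sigma=o(h)$, $nh^{2\alpha+d}\to0$ and $nh^{2m+d}/\ln n\to\infty$. Then, over $\mathcal P(\sigma)$ and for each $x\in Q$,*

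$$|\widehat g(x)-g^\dagger(x)|+|\widehat f(x)-f^\dagger(x)|=o_P\{(nh^d)^{-1/2}\}.$$

In particular, for a fixed distribution of $(X,Y)$, the limit of $(nh^d)^{1/2}\{\widehat g(x)-g(x)\}$ is the usual centred normal law, with variance $\operatorname{Var}(Y\mid X=x)\int K^2/f(x)$.

## 3 Optimal rates without knowledge of the error

From now on, $F^\circ$ comes from model (1.1) with design density $f_0$, functions $g_0$ and $s_0$, and regression error $\eta_0$. We assume that $f_0,g_0,s_0\in\mathcal C^\alpha$, that $f_0$ and $s_0$ are positive on $Q$, and that $\eta_0$ has mean 0, variance 1 and a finite $q$th absolute moment. Only the values of these functions on $Q$ matter. Throughout this section $\rho$ is small enough, and $L$ is large enough given $\rho$.

We call $a_n$ a *lower rate* for a class if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\check g}\ \sup P\big(\|\check g-g\|\ge ca_n\big)>0.$$

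Here the infimum is over all estimators and the supremum is over the class. A lower rate is the *minimax rate* if some estimator has error $O_P(a_n)$.

### 3.1 Homoscedastic regression

Consider the following curvature condition:

$$\text{no nonzero homogeneous polynomial of degree }2,\dots,m\text{ is constant on }\nabla g_0(Q). \tag{3.1}$$

It holds whenever $\nabla g_0(Q)$ has an interior point in $\mathbb R^r$. For $r=d$, it is therefore enough that the Hessian of $g_0$ be nonsingular at one point of $Q$. The condition involves neither $f_0$ nor $\eta_0$.

**Theorem 3.1.** *Consider the homoscedastic model, with $s_0$ constant.*

*(i) If (3.1) holds, then so does the rank condition. If in addition $\sigma=O(n^{-c})$ for some $c>0$, the minimax rate over $\mathcal P(\sigma)$ is*

$$n^{-\alpha/(2\alpha+d)}+\sigma^\alpha,$$

*and it is attained by $\widehat g$.*

*(ii) If $v\cdot\nabla g_0$ is constant on $Q$ for some unit vector $v\in\mathbb R^r$, the minimax rate over $\mathcal P(\sigma)$ is*

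$$n^{-\alpha/(2\alpha+d)}+\sigma^2,$$

*and it is attained by the estimator $\widehat H_1/\widehat H_0$, which ignores the error.*

*Both estimators use $h\asymp n^{-1/(2\alpha+d)}$. When $r=1$, case (i) applies if $\partial_1g_0$ is not constant on $Q$, and case (ii) applies otherwise.*

For $r=1$, an interaction with an error-free covariate, as in $g_0(x)=x_1x_2$, is enough for case (i). For general $r$, the two cases are also exhaustive when $g_0$ is additive or quadratic, since $\nabla g_0(Q)$ then has an interior point or lies in a hyperplane.

**Failure of identification near linear functions.** If $g$ is known to be linear, its slope is identified as soon as $X$ is not normal (Reiersøl, 1950). One might therefore expect case (ii) to be limited to nearly normal designs. It holds for every design because of the following identity.

**Proposition 3.2.** *Let $X$ have a bounded positive density $f$, let $Z$ be standard exponential and let $e$ be centred, all three independent. Let $v$ be a unit vector, $b\in\mathbb R$ and $\lambda>0$, and let $\gamma$ be a function invariant under translations along $v$. Put $p(x)=\mathrm Ef(x-\lambda Zv)$ and*

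$$g(x)=\gamma(x)+b\{v\cdot x+\lambda\ln p(x)\},\qquad \tilde g(x)=\gamma(x)+b\{v\cdot x+\lambda\ln p(x+\lambda v)\}.$$

*If $W=X+\lambda(Z-1)v$ and $Y=g(X)+e$, then*

$$Y=\tilde g(W)+\tilde e,$$

*where $\tilde e$ is centred and independent of $W$.*

Thus a regression with exponential measurement error can be indistinguishable from a different regression with no measurement error. The exceptional regression functions described by Schennach and Hu (2013) form a parametric family, whereas these depend on an arbitrary density. We have not checked the example against the regularity conditions of that paper, and we do not use its results.

**How much curvature is needed?** For smooth $f$, the two functions in Proposition 3.2 are within $O(\lambda)$ of being linear along $v$. This is the critical order of curvature. Let $\Delta(g)=\|\Pi\{(\partial_1g)^2\}\|$.

**Proposition 3.3.** *In case (ii) of Theorem 3.1, suppose that $r=1$, $\alpha\ge3$ and $n^{-\alpha/(2\alpha+d)}=O(\sigma^3)$. Restrict $\mathcal P(\sigma)$ by the condition $\Delta(g)\ge\delta$, where $\delta=\delta_n\le1$.*

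*(i) If $\delta\le c\sigma$ for a small enough constant $c>0$, the minimax rate is still $\sigma^2$.*

*(ii) If $\delta/\sigma\to\infty$, there is an estimator with error $O_P(\sigma^3/\delta)=o_P(\sigma^2)$.*

### 3.2 Heteroscedastic regression

If $s$ is unknown, the conditional variance of $Y$ no longer reveals the variance of $U$. However, the measurement error also distorts the shape of the conditional distribution, and this is usually sufficient.

**Theorem 3.4.** *Consider the location-scale model, and fix any $f_0$ and $\eta_0$ as above. The rank condition holds for an open dense subset of the pairs $(g_0,s_0)\in\mathcal C^\alpha\times\mathcal C^\alpha$ with $s_0>0$ on $Q$. For these pairs, if $\sigma=O(n^{-c})$ for some $c>0$, the minimax rate over $\mathcal P(\sigma)$ is $n^{-\alpha/(2\alpha+d)}+\sigma^\alpha$.*

The theorem allows $X$, $U$ and $\eta$ all to be normal.

### 3.3 The role of the error density

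When the error density is known and $\sigma\gg n^{-1/(2\alpha+1)}$, the rates in Delaigle (2008) depend on whether it is ordinary smooth or supersmooth. Here that distinction disappears, because the term $\sigma^\alpha$ is forced by an arbitrarily small uncertainty about the density.

Let $\psi_0$ be a density on $\mathbb R$ with mean zero, all moments finite and $\int|u|^\alpha\psi_0(u)\,du<1$. Suppose it is bounded away from zero on some interval. Suitably scaled Laplace, normal and uniform densities all qualify. Write $e_1$ for the first coordinate vector.

**Theorem 3.5.** *In either model (with $s_0$ constant in the homoscedastic one), restrict $\mathcal P(\sigma)$ to errors $U=\sigma Ve_1$ such that the density of $V$ lies in a given sup-norm neighbourhood of $\psi_0$ and shares a given finite number of moments with $\psi_0$. Then $n^{-\alpha/(2\alpha+d)}$ is a lower rate for this class. If $\sigma=O(n^{-c})$ for some $c>0$, then so is $\sigma^\alpha$.*

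## 4 Conclusion

Under double asymptotics, knowledge of the error density can be replaced by knowledge of a few moments. We have shown that, in smooth homoscedastic regression with one contaminated covariate, a centred error needs no further description if the slope is not constant. Near a function with constant slope, no estimator improves on the rate obtained by ignoring the error.

Some questions remain. For $r\ge2$ there are degenerate functions covered by neither case of Theorem 3.1. We have not described the exceptional set in Theorem 3.4, or found the exact rate in Proposition 3.3(ii). The smoothness $\alpha$ is taken as known, and we have not studied finite sample performance.

## A Proofs of the main results

Below, $c$ and $C$ denote positive constants that do not depend on $n$, $\sigma$ or the distribution in the class. Put $H(x)=\mathrm EF(x-U)$ and $\nu=(nh^d)^{-1/2}$. By (A1) and (2.2), $|\theta_j^*|\le C\sigma^{|j|}$.

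**Lemma A.1.** *Suppose (A1)–(A3) hold, $h=O(n^{-1/(2\alpha+d)})$ and $nh^{2m+d}/\ln n\to\infty$. Then, for $|j|\le m$ and uniformly in $x$,*

*(a) $\mathrm E\,\partial^j\widehat H=\partial^jH+O(h^{\alpha-|j|})$, and each coordinate of $\partial^j\widehat H$ has standard deviation $O(\nu h^{-|j|})$;*

*(b) $H+D_{\theta^*}H=F+O(\sigma^\alpha)$;*

*(c) $\sup_Q|\partial^j\widehat H-\partial^jF|=o_P(1)$.*

*Proof.* (a) By independence, $\mathrm E\widehat H=K_h*H$, and $H$ has $\mathcal C^\alpha$ norm at most $L$. The bias bound follows from Taylor's formula and the moment conditions on $K$. Since $2M<q$, conditioning on $U$ and using (A3) gives

$$\mathrm E\{Y^k\partial^jK_h(x-W)\}^2\le L\int(\partial^jK_h)^2\le Ch^{-d-2|j|}.$$

(b) Taylor's formula gives

$$\partial^jH=\sum_{|i|\le m-|j|}\frac{\mathrm E(-U)^i}{i!}\,\partial^{i+j}F+O(\sigma^{\alpha-|j|}). \tag{A.1}$$

Multiply by $\theta_j^*$, sum over $j\in\mathcal J$, add the case $j=0$ and use (2.2).

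(c) By (a) and (A.1), $\mathrm E\,\partial^j\widehat H-\partial^jF\to0$ uniformly. For the random part, replace $Y_i^k$ by $Y_i^k1\{|Y_i|\le\tau\}$, where $\tau=n^{1/q}\ln n$. This alters the estimator with probability at most $L(\ln n)^{-q}$. By (A3), it alters the mean by $O(h^{-m}\tau^{M-q})$. This tends to zero, because $h^{-m}=o(n^{1/2})$ and $q>2M$.

The truncated estimator and its mean have Lipschitz constants bounded by a power of $n$. It therefore suffices to consider a grid with polynomially many points. Bernstein's inequality and the union bound show that the largest deviation from the mean is

$$O_P\Big\{\Big(\frac{\ln n}{nh^{2m+d}}\Big)^{1/2}+\frac{\tau^M\ln n}{nh^{m+d}}\Big\}.$$

The first term tends to zero. So does the second, since $nh^{m+d}\ge h^{-m}\ge cn^{m/(2\alpha+d)}$ for large $n$, and $M/q<m/(2\alpha+d)$. □

**Proof of Theorem 2.1.** Let $\epsilon=\nu+\sigma^\alpha$. By Lemma A.1(a) and (b),

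$$\|\widehat F^{\theta^*}-F\|=O_P\big\{\sigma^\alpha+(h^\alpha+\nu)\max(1,\sigma/h)^m\big\}=O_P(\epsilon). \tag{A.2}$$

For the last step, note that $\nu\asymp h^\alpha$, and that $h^\alpha(\sigma/h)^m\le\sigma^\alpha$ when $\sigma\ge h$.

Put $\widehat R(\theta)=\Pi\Psi(\widehat F^\theta)$, and define linear maps from $\mathbb R^{\mathcal J}$ to $L_2(Q)$ by

$$J\xi=\Pi\{\Psi'(F)D_\xi F\},\qquad \widehat J_\theta\,\xi=\Pi\{\Psi'(\widehat F^\theta)D_\xi\widehat H\}.$$

Then $\widehat J_\theta$ is the derivative of $\widehat R$ at $\theta$. The map $J$ depends continuously on $F\in C^m(Q)$. Hence, by (2.4) and for $\rho$ small, $\|J\xi\|\ge2c|\xi|$ throughout the class, and $F(Q)$ stays in a fixed compact subset of the domain of $\Psi$.

By Lemma A.1(c), there is $c_0>0$ such that, with probability tending to one, the following hold for all $|\theta|\le c_0$. The values of $\widehat F^\theta$ on $Q$ lie in a slightly larger compact subset of the domain, and

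$$\|\widehat J_\theta\xi\|\ge c|\xi|,\qquad \|\widehat R(\theta^*)-\widehat R(\theta)-\widehat J_\theta(\theta^*-\theta)\|\le C|\theta-\theta^*|^2.$$

On this event the least squares inverse $\widehat J_\theta^+$ has norm at most $1/c$. A step of (2.3) sends $\theta$ to $\theta-\widehat J_\theta^+\widehat R(\theta)$. Therefore, as long as $|\theta^{(i)}|\le c_0$,

$$\theta^{(i+1)}-\theta^*=-\widehat J_{\theta^{(i)}}^+\widehat R(\theta^*)+O(|\theta^{(i)}-\theta^*|^2). \tag{A.3}$$

By (A4), $\Pi\Psi(F)=0$, so (A.2) gives $\|\widehat R(\theta^*)\|=O_P(\epsilon)$. Since $|\theta^{(0)}-\theta^*|=O(\sigma^2)$, induction yields

$$|\theta^{(i)}-\theta^*|=O_P\big(\epsilon+\sigma^{2^{i+1}}\big),\qquad 0\le i\le I. \tag{A.4}$$

In particular, the iterates have norm at most $c_0$ with probability tending to one. As $2^{I+1}\ge\alpha$, we get $|\widehat\theta-\theta^*|=O_P(\epsilon)$.

Finally, $\widehat F^{\widehat\theta}=\widehat F^{\theta^*}+D_{\widehat\theta-\theta^*}\widehat H$. By (A.2) and Lemma A.1(c), it differs from $F$ by $O_P(\epsilon)$ in $L_2(Q)$, and by $o_P(1)$ uniformly on $Q$. The result follows because $F_0$ is bounded away from zero on $Q$. □

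**Proof of Theorem 2.2.** Now $\sigma=o(h)$ and $h^\alpha=o(\nu)$, so (A.2)–(A.4) hold with $\epsilon\asymp\nu$. Lemma A.1(c) gives $\widehat J^+_{\theta^{(I-1)}}=J^+ +o_P(1)$ in operator norm. Together with (A.2), it also gives

$$\big\|\widehat R(\theta^*)-\Pi\{\Psi'(F)(\widehat F^{\theta^*}-F)\}\big\|=o_P(\nu).$$

At the last step, the remainder in (A.3) is $O_P(\nu^2+\sigma^\alpha)=o_P(\nu)$. Hence

$$\widehat\theta-\theta^*=\int_Q w\,(\widehat F^{\theta^*}-F)+o_P(\nu),$$

where $w$ is a bounded, nonrandom matrix function.

The integral has mean $O(h^\alpha)$. The kernel $K_h+D_{\theta^*}K_h$ is bounded in $L_1$, so, up to a constant, the integral is an average of i.i.d. terms bounded by $C(1+|Y_i|^M)$. Its standard deviation is therefore $O(n^{-1/2})$. It follows that $\widehat\theta-\theta^*=o_P(\nu)$, and so $\widehat F^{\widehat\theta}(x)=\widehat F^{\theta^*}(x)+o_P(\nu)$.

Let $F_k^\dagger(x)=n^{-1}\sum_iY_i^kK_h(x-X_i)$. Both $F^\dagger(x)$ and $\widehat F^{\theta^*}(x)$ have mean $F(x)+O(h^\alpha)$. The coordinates of $D_{\theta^*}\widehat H(x)$ have standard deviation $O(\nu\sigma^2/h^2)$, and

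$$\operatorname{Var}\{\widehat H_k(x)-F_k^\dagger(x)\}\le\frac Ln\,\mathrm E\int\{K_h(z-U)-K_h(z)\}^2dz\le C\nu^2\sigma^2/h^2 .$$

Thus $\widehat F^{\widehat\theta}(x)=F^\dagger(x)+o_P(\nu)$. Taking the coordinate $k=0$, and then the ratio of the coordinates $k=1$ and $k=0$, completes the proof. □

**A smooth base model.** For the lower bounds, we replace the reference model by a smooth one whose vector $F$ is within $\rho/2$ of $F^\circ$ in $C^m(Q)$. By truncation, mollification and small perturbations, we can choose:

- a positive $C^\infty$ density $f_1$, proportional to $(1+|x|^2)^{-q-d}$ outside a compact set;
- $C^\infty$ functions $g_1$ and $s_1>0$, constant outside a compact set, with $s_1$ constant in the homoscedastic model;
- a standardized error $\eta_1$, equal to a bounded variable plus an independent nondegenerate normal variable.

The density $f_\eta$ of $\eta_1$ is a Schwartz function.

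**Proof of Theorem 3.5.** Keep $f_1$, $s_1$ and $\eta_1$ fixed. Any perturbation of $g_1$ which is bounded in $\mathcal C^\alpha$ and tends to zero in $C^m$ satisfies (A2)–(A4), for $L$ and $n$ large.

The first lower rate follows from the usual argument; see Tsybakov (2009, chapter 2). Let $V$ have density $\psi_0$ and let $h=n^{-1/(2\alpha+d)}$. Add to $g_1$ any subset of a family of order $h^{-d}$ disjoint smooth bumps in $Q$, of width $h$ and height $ah^\alpha$. The Varshamov–Gilbert bound gives $\exp(ch^{-d})$ such functions at mutual distance at least $cah^\alpha$. The Kullback–Leibler divergences between the samples are at most $Ca^2nh^{2\alpha}=Ca^2h^{-d}$, even if the $X_i$ and the bounded parts of the regression errors are revealed. For $a$ small, Fano's inequality gives the claim.

For the second lower rate, we shift the phase of a rapid oscillation in $g$ and hide the shift in the error density. Fix an integer $N\ge2$, larger than the order of every prescribed moment, such that $n\sigma^N\to0$.

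We first construct, for small fixed $\vartheta>0$, a density $\psi_1$ such that

$$\int u^ke^{-\mathrm ilu}\{\psi_0(u)-e^{\mathrm il\vartheta}\psi_1(u)\}\,du=0,\qquad 0\le k<N,\quad |l|\le N. \tag{A.5}$$

These are finitely many linear equations for $\psi_1-\psi_0$, with right-hand sides $O(\vartheta)$. The functions $u^ke^{-\mathrm ilu}$ are linearly independent on an interval where $\psi_0$ is bounded below. So there is a smooth solution supported in that interval, with sup norm $O(\vartheta)$. Its real part is also a solution, because the equations for $l$ and $-l$ are conjugate.

For small $\vartheta$ we have $\psi_1\ge0$. The equations with $l=0$ show that $\psi_1$ is a density with the same first $N-1$ moments as $\psi_0$. Decreasing $\vartheta$ if necessary, it lies in the given neighbourhood and $\int|u|^\alpha\psi_1\le1$.

Now compare the model with regression function $g_1+\sigma^\alpha\cos(x_1/\sigma)$ and error density $\psi_0$ to the model with $g_1+\sigma^\alpha\cos(x_1/\sigma+\vartheta)$ and $\psi_1$. The two regression functions are at distance at least $c\sigma^\alpha$. Expand

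$$A(x,y,t)=\frac{f_1(x)}{s_1(x)}\,f_\eta\Big\{\frac{y-g_1(x)-\sigma^\alpha\cos t}{s_1(x)}\Big\}=\sum_{l\in\mathbb Z}A_l(x,y)e^{\mathrm ilt}.$$

The two densities of $(X,Y)$ are obtained by setting $t=x_1/\sigma$ and $t=x_1/\sigma+\vartheta$. Hence the two densities of $(W,Y)$ differ by

$$\sum_le^{\mathrm ilx_1/\sigma}\int A_l(x-\sigma ue_1,y)\,e^{-\mathrm ilu}\{\psi_0(u)-e^{\mathrm il\vartheta}\psi_1(u)\}\,du .$$

For $|l|\le N$, expand $A_l(x-\sigma ue_1,y)$ in $u$ to order $N-1$. The polynomial part integrates to zero by (A.5). Since $\partial_1^NA_l$ is bounded in $L_1(dx\,dy)$, the remainder contributes $O(\sigma^N)$ in $L_1$.

For $|l|>N$, expand $A$ in powers of $\sigma^\alpha\cos t$ to order $N-1$. The polynomial part has no such frequencies. The remainder and its first two $t$-derivatives are $O(\sigma^{\alpha N})$ in $L_1(dx\,dy)$. So $A_l$ has $L_1$ norm at most $C\sigma^{\alpha N}l^{-2}$.

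The total variation distance between the two samples is therefore $O(n\sigma^N)=o(1)$. This proves that $\sigma^\alpha$ is a lower rate. □

**Proof of Proposition 3.2.** Rotate the axes so that $v=e_1$, and write $x=(x_1,x')$. Let

$$G(x)=\lambda^{-1}\int_{-\infty}^{x_1}f(u,x')e^{u/\lambda}\,du=e^{x_1/\lambda}p(x),$$

so that $g=\gamma+b\lambda\ln G$. Put $T=X+\lambda Zv$.

Given $T=x$, the variable $X_1$ has density proportional to $f(u,x')e^{u/\lambda}$ on $u\le x_1$. Its distribution function is thus $G(u,x')/G(x)$, which is continuous. Consequently $G(X)/G(T)$ is uniform and independent of $T$. In other words, $Z'=\ln G(T)-\ln G(X)$ is standard exponential and independent of $T$.

Since $T=W+\lambda v$,

$$g(X)=g(W+\lambda v)-b\lambda Z'=\tilde g(W)-b\lambda(Z'-1).$$

Take $\tilde e=e-b\lambda(Z'-1)$. □

**Proof of Theorem 3.1.** *(i)* We work with power series in $t$, truncated at order $M$. In the homoscedastic model, on $Q$,

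$$\sum_kF_k(x)\,t^k/k!=f(x)e^{tg(x)}\mu(t),$$

where $\mu$ does not depend on $x$. Differentiating the logarithm in the direction $D_\xi F$ gives

$$c_k'(F)D_\xi F=k!\,[t^k]\,\frac{D_\xi(fe^{tg})}{fe^{tg}},$$

where $[t^k]$ extracts the coefficient of $t^k$.

For $\xi\ne0$, let $l\in\{2,\dots,m\}$ be the degree of $\sum_j\xi_jz^j$, and let $P$ be its homogeneous part of degree $l$. A factor $t^l$ arises only when $l$ derivatives all fall on the exponential. Hence

$$c_l'(F)D_\xi F=l!\,P(\nabla g). \tag{A.6}$$

At $F=F^\circ$ this is not constant, by (3.1). This proves (2.4), and the rate follows from Theorems 2.1 and 3.5.

*(ii)* By Lemma A.1 and (A.1), $\|\widehat H-F\|=O_P(h^\alpha+\sigma^2)$, and $\widehat H$ is uniformly consistent on $Q$. This gives the upper bound. In view of Theorem 3.5, it remains to show that $\sigma^2$ is a lower rate.

Let $b$ be the constant value of $v\cdot\nabla g_0$. On the convex set $Q$, the function $g_0(x)-b\,v\cdot x$ depends only on the projection of $x$ orthogonal to $v$. After a slight dilation and mollification, it is approximated in $C^m(Q)$ by a bounded smooth function $\gamma$ which has bounded derivatives and is invariant along $v$. Use $\gamma(x)+b\,v\cdot x$ in place of $g_1$ in the base model. By small perturbations we may assume that $b\neq0$ and that $v\cdot\nabla\ln f_1$ is not constant on $Q$.

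Apply Proposition 3.2 with $f=f_1$, $e=s_1\eta_1$ and $\lambda=\sigma/(\mathrm E|Z-1|^\alpha)^{1/\alpha}$. This gives two models with the same law of $(W,Y)$:

- design density $f_1$, regression function $g$ and error $U=\lambda(Z-1)v$;
- design density $p(\cdot+\lambda v)$, regression function $\tilde g$ and error $U=0$.

Both satisfy (A1) and (A4).

Every derivative of $f_1$ is bounded by a multiple of $f_1$. The same is therefore true of $p$, and $cf_1\le p\le Cf_1$ for $\lambda\le1$. It follows that $g$ and $\tilde g$ grow at most linearly and have bounded derivatives of every positive order, uniformly in $\lambda\le 1$. The tails of $f_1$ then give (A3) and the $\mathcal C^\alpha$ bound in (A2). As $\lambda\to0$, both vectors $F$ converge in $C^m(Q)$ to that of the base model. So both models belong to $\mathcal P(\sigma)$ for large $n$.

Finally, uniformly on $Q$,

$$\tilde g-g=b\lambda^2\,v\cdot\nabla\ln f_1+O(\lambda^3).$$

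Hence $\|\tilde g-g\|\ge c\sigma^2$. Since the data have the same law in the two models, $\sigma^2$ is a lower rate.

When $r=1$, the set $\nabla g_0(Q)$ is either a point or a nondegenerate interval. This proves the last statement. □

**Proof of Proposition 3.3.** (i) For both functions in the preceding proof,

$$(\partial_1g)^2=b^2(1+2\lambda\,\partial_1\ln f_1)+O(\lambda^2),$$

where we take $v=e_1$. So $\Delta(g)$ and $\Delta(\tilde g)$ are at least $c\sigma$, and the lower bound is unchanged. So is the upper bound.

(ii) Take $h\asymp n^{-1/(2\alpha+d)}$ and let $\mu_2=\mathrm EU_1^2$. The assumptions give $h^\alpha=O(\sigma^3)$, $h^{\alpha-1}=O(\sigma^2)$ and $h^{\alpha-2}=O(\sigma)$. By (A.1) and Lemma A.1(a), in $L_2(Q)$,

$$\widehat H=F+\tfrac12\mu_2\partial_1^2F+O_P(\sigma^3),\qquad \partial_1\widehat H=\partial_1F+O_P(\sigma^2),\qquad \partial_1^2\widehat H=\partial_1^2F+O_P(\sigma).$$

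Using Lemma A.1(c), and (A.6) with $l=2$, we obtain

$$\|\Pi c_2(\widehat H)\|=\mu_2\Delta(g)+O_P(\sigma^3),\qquad \Delta(\widehat H_1/\widehat H_0)=\Delta(g)+O_P(\sigma^2).$$

The ratio $\widehat\mu_2$ of these two statistics is $\mu_2+O_P(\sigma^3/\delta)$. Therefore $\widehat H-\frac12\widehat\mu_2\partial_1^2\widehat H$ differs from $F$ by $O_P(\sigma^3/\delta)$ in $L_2(Q)$, and by $o_P(1)$ uniformly on $Q$. The ratio of its coordinates $k=1$ and $k=0$ is the required estimator. □

**Proof of Theorem 3.4.** The rate follows from Theorems 2.1 and 3.5 once (2.4) holds. Condition (2.4) says that the Gram determinant of $J$ at $F^\circ$ is nonzero, so it is open. We find one pair $(g,s)$ satisfying it, and then deduce density.

Let $\mu(t)$ be the truncated moment series of $\eta_0$, and put $B(t)=t\mu'(t)/\mu(t)=t^2+\cdots$. The coefficient of $t^k/k!$ in $B$ is $k$ times the $k$th cumulant of $\eta_0$.

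Suppose that, near a point $x$, the functions $g$ and $s$ are affine, with $s(x)=1$, $\nabla g=u$ and $\nabla s=w$. At $x$, the derivative of the cumulant series in the direction $D_\xi F$ is

$$\Lambda(t)=\frac{D_\xi\{f_0e^{tg}\mu(ts)\}}{f_0e^{tg}\mu(ts)}=S\{tu+B(t)w\}+O(|w|^2).$$

Here $S(z)=e^{-z\cdot x}D_\xi\{f_0(x)e^{z\cdot x}\}/f_0(x)$, and the remainder is understood coefficient by coefficient. For $\xi\neq0$, the polynomial $S$ has the same degree $l$ and leading part $P$ as $\sum_j\xi_jz^j$.

Since $c_2=1$ at $x$, the corresponding derivative of $c_k/c_2^{k/2}$ is

$$k!\,[t^k]\big\{\Lambda(t)-B(t)\,[t^2]\Lambda\big\}.$$

Its part linear in $w$ is

$$k!\,[t^k]\,B(t)\,w\cdot\{\nabla S(tu)-\nabla S(0)\}.$$

Take $k=l+1\in\{3,\dots,m+1\}$. This expression is then a polynomial in $u$ with leading part $(l+1)!\,w\cdot\nabla P(u)$, which is not identically zero.

Write $\Gamma(x,u,w)\xi$ for the value of $\Psi'(F)D_\xi F$ at such a point. We have shown that, for every $\xi\ne0$, the map $(u,w)\mapsto\Gamma(0,u,w)\xi$ is not constant. As $\xi$ ranges over a finite-dimensional space, there are finitely many pairs $(u_i,w_i)$, $0\le i\le N$, such that

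$$\xi\mapsto\big(\Gamma(x_i,u_i,w_i)\xi-\Gamma(x_0,u_0,w_0)\xi\big)_{1\le i\le N}$$

is injective when all the points $x_i$ equal 0. By continuity, it remains injective for distinct points $x_i$ close to 0. Choose $\bar g,\bar s\in\mathcal C^\alpha$, with $\bar s>0$, having the prescribed affine forms near these points. This pair satisfies (2.4).

Given any admissible pair $(g_0,s_0)$, consider $(1-\tau)(g_0,s_0)+\tau(\bar g,\bar s)$ for $0\le\tau\le1$. Along this segment the scale function is bounded away from zero on $Q$, so the Gram determinant of $J$ is real analytic in $\tau$. It is nonzero at $\tau=1$, and hence for all but finitely many $\tau\in[0,1]$. Letting $\tau\to0$ proves density. □
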